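\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\EM}{\mathtt{EM}}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\paratitle}[1]{\medskip\noindent\textbf{#1.}}

\title{Short Proofs for Fast and Private Max-Sum Diversification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Max-sum diversification asks for a feasible set maximizing a monotone submodular function plus a sum of pairwise distances. Zadicario and Milo recently showed that a sampled greedy algorithm solves its cardinality-constrained version under differential privacy, with ratio $1/2-\gamma$ and a nearly linear number of oracle calls. For decomposable objectives, the privacy loss does not depend on the solution size. Their proof rests on two technical results: a metric inequality certified by four specially chosen multipliers, and an imported concentration bound. We give a proof in which each of these steps takes a few lines. The first routes distances through one closest point. The second is an induction whose hypothesis is linear in a record's remaining contribution. The algorithm is unchanged and no constant is weakened. We also give a short proof of their matroid theorem for every rank except two, where the statement fails, and observe that stopping the greedy algorithm early achieves ratio $1/2-\gamma$ with $O_\gamma(n)$ calls, which they left open.
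\end{abstract}

\section{Introduction}

A useful summary of a collection consists of items that are relevant and unlike one another. \emph{Max-sum diversification} (MSD) expresses both goals in one objective, $\phi(S)=f(S)+\lambda d(S)$, where $f$ is monotone submodular and $d(S)$ is the total distance between pairs of items of $S$~\cite{BJLY}. For instance, $f(S)$ may count the readers who borrowed a book from a reading list $S$, while $d$ measures how much two books differ in subject. The list is then computed from personal records, and it should be chosen under differential privacy (DP).

Zadicario and Milo~\cite{ZM} gave the first DP algorithms for MSD. Their main result, Theorems~6.1 and~6.3 of~\cite{ZM}, concerns an algorithm called \texttt{DP-NOSG} that selects $k$ out of $n$ items. It has expected ratio $1/2-\gamma$ and makes $O(n\log k\log\gamma^{-1})$ oracle calls. For decomposable objectives it is $(\eps,\delta)$-DP with additive error $O(k\eps^{-1}\log\delta^{-1}\log n)$. In this work we give a simpler proof of that result. The only facts it takes from elsewhere are the textbook guarantees of the exponential mechanism and of composition.

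\subsection{Our Results}

Table~\ref{tab:results} lists the statements we prove. For the greedy algorithm, we place the sensitivity and decomposability assumptions on the function that the algorithm evaluates. This is how the proofs in~\cite{ZM} use them, and assumptions on $\phi$ alone would not suffice (Remark~\ref{rem:hyp}).

\begin{table}[t]
\centering\small
\caption{Expected ratios, up to the additive error caused by privacy, and oracle calls. Logarithms inside $O(\cdot)$ are read as at least $1$. For \texttt{DP-SLS}, the bound in~\cite{ZM} is $O(\gamma^{-1}nk\log k)$.}
\label{tab:results}
\medskip
\begin{tabular}{@{}llllll@{}}
\toprule
Constraint & Algorithm & Ratio & Oracle calls & In~\cite{ZM} & Here\\
\midrule
Cardinality & \texttt{DP-NOSG} & $(1-\gamma)/2$ & $O(n\log k\log\gamma^{-1})$ & 6.1, 6.3 & \ref{thm:greedy}, \ref{thm:decomp}\\
 & \texttt{DP-Greedy} & $1/2$ & $O(nk)$ & 5.1, 5.2 & \ref{thm:greedy}, \ref{thm:decomp}\\
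 & stopped \texttt{DP-NOSG} & $1/2-\gamma$ & $O(n\log^2\gamma^{-1})$ & open & \ref{cor:linear}\\
Matroid, $k\ne2$ & \texttt{DP-SLS} & $(1-\gamma)/2$ & $O(nk\log\gamma^{-1})$ & 7.1 & \ref{thm:matroid}\\
\bottomrule
\end{tabular}
\end{table}

\paratitle{Utility via a closest point}
The greedy analysis needs the unselected optimal items to be far from the current solution on average. The difficulty is that the current solution may overlap the optimum. The proof in~\cite{BJLY} and in~\cite[Lemma~5.3]{ZM} splits the two sets into three parts, derives four relations, and adds them with four rational-function multipliers. A separate case covers a vanishing denominator. We instead use the selected item that is closest, on average, to the unselected optimal ones. The inequality then comes down to the fact that a minimum is at most an average, with no multipliers and no cases (Lemma~\ref{lem:dist}).

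\paratitle{Privacy via a linear induction}
For decomposable objectives, the proof in~\cite{ZM} sums over the hidden samples, passes to worst-case samples, and encodes a record's marginal gains as a multiplicative process. It then quotes a concentration bound for that process from~\cite{CNZ,GLMRT}. We reveal the samples, so that they cancel from the likelihood ratio. We then prove the tail bound directly, from Markov's inequality and $1-x\le e^{-x}$ (Lemma~\ref{lem:tail}).

\paratitle{Local search via one recurrence}
The same sampling lemma handles matroids. We prove the swap inequality without separating common items from the others, and show that the gap to half the optimum contracts in every round. This replaces the initial lower bound, multiplicative growth and contradiction used in~\cite{ZM}, and it requires fewer rounds.

\section{Related Work}

We describe the closest arguments and what we take from each.

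\paratitle{Non-private diversification}
Ravi, Rosenkrantz and Tayi~\cite{RRT} analyzed the greedy algorithm for $f=0$ by summing triangle inequalities through outside points, as we do. Birnbaum and Goldman~\cite{BG} proved its ratio $1/2$ using factor-revealing linear programs. Borodin et al.~\cite{BJLY} extended this to submodular $f$. The statement of Lemma~\ref{lem:dist}, the idea of discounting $f$, and the summation over rounds all appear in their work. So does the swap inequality of Lemma~\ref{lem:swap}. Our proof of it applies the sum over triples from their Lemma~6 to entire bases, where they apply it to the symmetric difference. Contracting the gap is a standard way to analyze local search; Cevallos, Eisenbrand and Zenklusen~\cite[Theorem~9]{CEZ} use it for distances of negative type. Sampled greedy selection and the argument of Lemma~\ref{lem:sample} go back to~\cite{BFS,MBKVK}, and were brought to MSD in~\cite{ZM}.

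\paratitle{Private greedy selection}
The likelihood-ratio computation in Section~\ref{sec:privacy} is due to Gupta et al.~\cite{GLMRT}, who also control the resulting sum of conditional expectations by induction. Chaturvedi, Nguyen and Zakynthinou~\cite[Claim~3.8]{CNZ} found an error in that proof and repaired it. In the notation of Lemma~\ref{lem:tail}, their bound has the form $e^{3-t/z}$, which is nonlinear in the remaining budget $z$. Ours is $ze^{2-t}$, which can be averaged over $z$ exactly. Exponential tails for such sums are classical in martingale theory~\cite{Garsia}, so our contribution here is only the short derivation. Ghazi et al.~\cite{GKKMS} avoid the tail bound and obtain pure DP by subsampling the records. That changes the algorithm, and its utility analysis needs a Chernoff bound and a union bound over solutions.

\section{Preliminaries}

\paratitle{Notation}
The ground set $V$ has size $n$, logarithms are natural, and $\avg$ is the arithmetic mean. We write $S+u$ and $S-u$ for adding and removing an item, and $g(u\mid S)=g(S+u)-g(S)$. A set function $g$ is \emph{monotone} if these marginals are nonnegative, and \emph{submodular} if $g(u\mid S)\ge g(u\mid T)$ whenever $S\subseteq T$ and $u\notin T$. If $f$ is both, then adding the items of a set $O$ to $S$ one at a time gives
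\begin{equation}\label{eq:sub}
\sum_{u\in O\setminus S}f(u\mid S)\ \ge\ f(O\cup S)-f(S)\ \ge\ f(O)-f(S).
\end{equation}
For a pseudometric $d$, let $d(S)=\sum_{\{u,v\}\subseteq S}d(u,v)$. Thus $d(u\mid S)=\sum_{v\in S}d(u,v)$ for $u\notin S$.

\paratitle{Differential privacy}
Two datasets are \emph{neighbors} if one arises from the other by replacing a record. An algorithm $\mathcal A$ is $(\eps,\delta)$-DP if $\Pr[\mathcal A(D)\in E]\le e^\eps\Pr[\mathcal A(D')\in E]+\delta$ for all neighbors $D,D'$ and events $E$. It is $\eps$-DP if this holds with $\delta=0$. A function $q_D$ has \emph{sensitivity} $\Delta$ if each of its values changes by at most $\Delta$ between neighbors. The \emph{exponential mechanism} $\EM_\eta(q_D,R)$ draws $r$ from a finite set $R$ with probability proportional to $e^{\eta q_D(r)}$.

\begin{theorem}[\cite{MT,BNSSSU}]\label{thm:em}
The output $r$ of $\EM_\eta(q_D,R)$ satisfies $\E\,q_D(r)\ge\max_Rq_D-\eta^{-1}\log|R|$. If $q_D$ has sensitivity $\Delta$, the mechanism is $2\eta\Delta$-DP.
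\end{theorem}

\begin{theorem}[Composition~\cite{DR}]\label{thm:comp}
An adaptive composition of $T$ algorithms, each $\eps_0$-DP, is $T\eps_0$-DP. It is also $\bigl(\sqrt{2T\log(1/\delta)}\,\eps_0+T\eps_0(e^{\eps_0}-1),\,\delta\bigr)$-DP for every $\delta\in(0,1)$.
\end{theorem}

\section{Problem Formulation}

A dataset $D$ determines a nonnegative monotone submodular function $f_D$ and a pseudometric $d_D$ on the public set $V$. Given $\lambda\ge0$, the task is to maximize $\phi_D=f_D+\lambda d_D$ privately. The feasible sets are either those of size at most $k$, where $1\le k\le n$, or the independent sets of a public matroid of rank $k$. An \emph{oracle call} evaluates $f_D$ or $d_D$ on a set, or tests independence. We omit $D$ when it is fixed. We let $O$ be an optimal solution, and by monotonicity we take $|O|=k$.

A set function $g_D$ is \emph{$1$-decomposable} if $g_D=g_0+\sum_{x\in D}g_x$, where $g_0$ does not depend on the data and each $g_x:2^V\to[0,1]$ is monotone and depends only on the record $x$. The setting of the privacy proof in~\cite{ZM} is $g_0=0$. Other ranges $[0,\Delta]$ reduce to this one by scaling.

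\section{Sampled Greedy for Cardinality Constraints}

Algorithm~\ref{alg:greedy} is \texttt{DP-NOSG}, written in terms of the rate $\eta$ of the exponential mechanism. We allow $\gamma=0$, with $p_i=1$, which gives the algorithm \texttt{DP-Greedy} of~\cite{ZM}.

\begin{algorithm}[ht]
\caption{\texttt{DP-NOSG}~\cite{ZM}, with parameters $\gamma\in[0,1)$ and $\eta>0$}
\label{alg:greedy}
\begin{algorithmic}[1]
\State $\rho\gets1/(2-\gamma)$, \quad $\psi_D\gets\rho f_D+\lambda d_D$, \quad $S_0\gets\emptyset$
\For{$i=1,\dots,k$}
\State $p_i\gets\min\{1,\ \log(1/\gamma)/(k-i+1)\}$
\State Draw a uniformly random $V_i\subseteq V\setminus S_{i-1}$ of size $\lceil p_i\,|V\setminus S_{i-1}|\rceil$
\State $u_i\gets\EM_\eta(\psi_D(\cdot\mid S_{i-1}),V_i)$, \quad $S_i\gets S_{i-1}+u_i$
\EndFor
\State \Return $S_k$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[{cf.~\cite[Theorem~6.1]{ZM}}]\label{thm:greedy}
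Algorithm~\ref{alg:greedy} satisfies
\[
\E\,\phi(S_k)\ \ge\ \frac{1-\gamma}{2}\,\phi(O)-\frac{k\log n}{\eta}
\]
and makes $O(\min\{nk,\ k+n\log(2k)\log\gamma^{-1}\})$ oracle calls. If $\psi_D$ has sensitivity $\Delta$ and $\eta=\eps_0/(4\Delta)$, then the additive error is $4k\Delta\eps_0^{-1}\log n$, and both guarantees of Theorem~\ref{thm:comp} hold with $T=k$.
\end{theorem}

\begin{theorem}[{cf.~\cite[Theorem~6.3]{ZM}}]\label{thm:decomp}
Let $\psi_D$ be $1$-decomposable, $\eps_0\in(0,1]$ and $\eta\le\eps_0/2$. For every $\delta\in(0,1)$, Algorithm~\ref{alg:greedy} is $(\eps,\delta)$-DP with $\eps=(e^{\eps_0/2}-1)(4+\log(1/\delta))$.
\end{theorem}

For $\eps\le1$, taking $\eta=\eps_0/2=\log\bigl(1+\eps/(4+\log\delta^{-1})\bigr)$ gives the error quoted in the introduction.

\begin{remark}\label{rem:hyp}
The statements in~\cite{ZM} assume that $\phi_D$ has bounded sensitivity or is decomposable, and their proofs use the same property of $\psi_D$. Both properties carry over when the distances are public, as in all the applications there, because $\psi_D=\rho\phi_D+(1-\rho)\lambda d$. Decomposability also carries over when the terms are $f_x+\lambda d_x$, with $f_D=\sum_xf_x$ and $d_D=\sum_xd_x$ sums of nonnegative monotone functions. For arbitrary private distances, an assumption on $\phi_D$ alone does not give the claimed privacy (Example~\ref{ex:sens}).
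\end{remark}

\subsection{Utility}

We start with the metric inequality.

\begin{lemma}\label{lem:dist}
If $1\le|S|<k$ and $C=O\setminus S$, then $\displaystyle\avg_{u\in C}d(u\mid S)\ge\frac{|S|}{k(k-1)}\,d(O)$.
\end{lemma}

\begin{proof}
Let $w(v)=\avg_{u\in C}d(u,v)$ and $w(X)=\sum_{v\in X}w(v)$, so the left side is $w(S)$. Let $h$ minimize $w$ over $S$, and put $A=O\cap S$ and $c=|C|$. For pairs inside $C$ use $d(u,u')\le d(u,h)+d(u',h)$. For pairs inside $A$ use $d(v,v')\le w(v)+w(v')$, which is the triangle inequality averaged over $C$. Then
\[
d(O)\ \le\ \underbrace{(c-1)\,c\,w(h)}_{\text{inside }C}+\underbrace{(k-c-1)\,w(A)}_{\text{inside }A}+\underbrace{c\,w(A)}_{\text{between}}\ \le\ (k-1)\bigl(c\,w(h)+w(A)\bigr).
\]
Since $w(v)-w(h)\ge0$ on $S$, and $A\subseteq S$ and $|S|<k$,
\[
\frac{d(O)}{k(k-1)}\ \le\ w(h)+\frac1k\sum_{v\in A}\bigl(w(v)-w(h)\bigr)\ \le\ w(h)+\frac1{|S|}\sum_{v\in S}\bigl(w(v)-w(h)\bigr)\ =\ \frac{w(S)}{|S|}.\qedhere
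\]
\end{proof}

\begin{lemma}\label{lem:sample}
Let $\emptyset\ne C\subseteq N$, $q:N\to\R_{\ge0}$ and $p\in(0,1]$. A uniformly random $R\subseteq N$ of size $\lceil p|N|\rceil$ satisfies $\E\max_Rq\ge\bigl(1-(1-p)^{|C|}\bigr)\avg_Cq$.
\end{lemma}

\begin{proof}
The set $R$ misses each item of $C$ with probability at most $1-p$, even given that it missed the previous ones. So it meets $C$ with probability at least $1-(1-p)^{|C|}$. Given that it does, a uniformly random item of $R\cap C$ is uniform in $C$, by symmetry.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:greedy}]
The number of calls is proportional to $\sum_i|V_i|\le k+n\sum_ip_i$, and $\sum_ip_i\le\min\{k,(1+\log k)\log\gamma^{-1}\}$. If $\psi_D$ has sensitivity $\Delta$, its marginals have sensitivity $2\Delta$, so each round is $\eps_0$-DP and Theorem~\ref{thm:comp} applies.

For utility, fix $S_{i-1}$ and let $C=O\setminus S_{i-1}$. Then $k-i+1\le|C|\le k$, and hence $(1-p_i)^{|C|}\le\gamma$. By Theorem~\ref{thm:em} and Lemma~\ref{lem:sample}, round $i$ increases $\psi$ in expectation by at least $(1-\gamma)\avg_{u\in C}\psi(u\mid S_{i-1})-\eta^{-1}\log n$. Bound this average using~\eqref{eq:sub} and Lemma~\ref{lem:dist}, and take the expectation over $S_{i-1}$:
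\begin{equation}\label{eq:round}
\E[\psi(S_i)-\psi(S_{i-1})]\ \ge\ (1-\gamma)\left(\rho\,\frac{f(O)-\E f(S_{i-1})}{k}+\frac{(i-1)\,\lambda d(O)}{k(k-1)}\right)-\frac{\log n}{\eta}.
\end{equation}
The distance term is read as $0$ for $i=1$. Sum over $i$, using $f(S_{i-1})\le f(S_k)$ and $\psi(\emptyset)\ge0$:
\[
\E\bigl[\psi(S_k)+(1-\gamma)\rho f(S_k)\bigr]\ \ge\ (1-\gamma)\Bigl(\rho f(O)+\tfrac12\lambda d(O)\Bigr)-\frac{k\log n}{\eta}.
\]
The left side is $\E\,\phi(S_k)$ because $(2-\gamma)\rho=1$. On the right side, $\rho\ge1/2$.
\end{proof}

\subsection{Privacy for Decomposable Objectives}\label{sec:privacy}

The gains of one record over a run add up to at most $1$. The next lemma shows that their conditional expectations rarely add up to much more.

\begin{lemma}\label{lem:tail}
Let $\F_0\subseteq\dots\subseteq\F_k$ be a filtration of a finite probability space. Let $b_i\ge0$ be $\F_i$-measurable, with $b_1+\dots+b_k\le z$ for a constant $z\in[0,1]$, and put $\mu_i=\E[b_i\mid\F_{i-1}]$. Then
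\[
\Pr[\mu_1+\dots+\mu_k>t]\ \le\ z\,e^{2-t}\qquad\text{for all }t\ge1.
\]
\end{lemma}

\begin{proof}
For $t\le2$, Markov's inequality gives the bound $z/t\le ze^{2-t}$. For $t>2$ we induct on $k$, the case $k=0$ being trivial. Conditioned on $\F_1$, the later rounds have budget $z-b_1$ and must exceed the threshold $t-\mu_1\ge1$. The probability is therefore at most
\[
\E\bigl[(z-b_1)\,e^{2-t+\mu_1}\bigr]\ =\ e^{2-t}\,\E\bigl[(z-\mu_1)\,e^{\mu_1}\bigr]\ \le\ z\,e^{2-t}.
\]
The equality conditions on $\F_0$, and the inequality uses $z-\mu_1\le z(1-\mu_1)\le ze^{-\mu_1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decomp}]
We show that the whole transcript $\omega=(V_1,u_1,\dots,V_k,u_k)$ is private. Write two neighbors as $D+x$ and $D+y$. Let $P$, $P_x$ and $P_y$ be the laws of $\omega$ when the algorithm uses $\psi_D$, $\psi_D+\psi_x$ and $\psi_D+\psi_y$. These laws have the same support. The gains $b_i=\psi_x(u_i\mid S_{i-1})$ are nonnegative, and their sum telescopes to at most $1$.

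Let $\F_{i-1}$ be generated by everything that precedes $u_i$ in $\omega$, including $V_i$, and let $\F_k$ be generated by $\omega$. Put $\mu_i=\E_P[b_i\mid\F_{i-1}]$ and $\kappa=e^\eta-1$. Adding $x$ leaves the sampling probabilities unchanged and reweights the choice of $u_i$ by $e^{\eta b_i}$. Hence
\[
\frac{P_x(\omega)}{P(\omega)}=\prod_{i=1}^k\frac{e^{\eta b_i}}{\E_P[e^{\eta b_i}\mid\F_{i-1}]}.
\]
The product of the numerators lies in $[1,e^\eta]$. The $i$th denominator lies in $[1,e^{\kappa\mu_i}]$, since $e^{\eta b}\le1+\kappa b$ for $b\in[0,1]$. Thus $e^{-\kappa\sum_i\mu_i}\le P_x/P\le e^\eta$, and likewise $P_y/P\le e^\eta$.

Let $t=3+\log(1/\delta)$, and split any event $E$ according to whether $\sum_i\mu_i\le t$. Lemma~\ref{lem:tail}, applied under $P$ with $z=1$, gives
\[
P_y(E)\ \le\ e^\eta P(E)\ \le\ e^\eta\bigl(e^{\kappa t}P_x(E)+e^{2-t}\bigr)\ \le\ e^{\kappa(t+1)}P_x(E)+\delta,
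\]
because $\eta\le\kappa$ and $\eta\le1$. Finally, $\kappa(t+1)\le\eps$.
\end{proof}

This completes the proof of the main result of~\cite{ZM}.

\subsection{A Linear Number of Oracle Calls}

Section~9 of~\cite{ZM} asks whether ratio $1/2-\gamma$ is possible with $O_\gamma(n)$ calls. The factor $\log k$ comes from the last rounds, and these can be omitted.

\begin{corollary}\label{cor:linear}
Let $\gamma\in(0,1)$ and $r=\lfloor\gamma k/2\rfloor$, and stop Algorithm~\ref{alg:greedy} after $\ell=k-r$ rounds. It then makes $O(n\log^2(2/\gamma))$ oracle calls, keeps its privacy guarantees, and satisfies $\E\,\phi(S_\ell)\ge(\frac12-\gamma)\phi(O)-\eta^{-1}k\log n$.
\end{corollary}

\begin{proof}
The output is a function of the private transcript. The bound on calls follows from $\sum_{i\le\ell}p_i\le\log(1/\gamma)\sum_{j=r+1}^k1/j\le\log(1/\gamma)(1+\log(2/\gamma))$. For utility we may assume $r\ge1$. Both $\ell/k$ and $\ell(\ell-1)/(k(k-1))$ are at least $1-2r/k\ge1-\gamma$. So summing~\eqref{eq:round} over $i\le\ell$, with $f(S_{i-1})\le f(S_\ell)$, gives ratio $(1-\gamma)^2/2\ge\frac12-\gamma$.
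\end{proof}

\section{Sampled Local Search for Matroid Constraints}

Algorithm~\ref{alg:ls} is \texttt{DP-SLS}, with the number of rounds $T$ left as a parameter.

\begin{algorithm}[ht]
\caption{\texttt{DP-SLS}~\cite{ZM}, with parameters $T\ge1$ and $\eta>0$}
\label{alg:ls}
\begin{algorithmic}[1]
\State $S_0\gets$ any base, chosen independently of $D$
\For{$i=1,\dots,T$}
\State Draw a uniformly random $V_i\subseteq V$ of size $\lceil n/k\rceil$
\State $W_i\gets\{\text{bases }B: B\subseteq S_{i-1}+v\text{ for some }v\in V_i\}$ \Comment{$S_{i-1}$ and its feasible swaps}
\State $S_i\gets\EM_\eta(\phi_D,W_i)$
\EndFor
\State \Return $S_{i^*}$, where $i^*\gets\EM_\eta(i\mapsto\phi_D(S_i),\{1,\dots,T\})$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:matroid}
Let the matroid have rank $k\ne2$, and let $\phi_D$ have sensitivity $\Delta$. Take $\gamma\in(0,1)$, $T\ge k\log(1/\gamma)$ and $\eta=\eps_0/(2\Delta)$. Then Algorithm~\ref{alg:ls} makes $O(nT)$ oracle calls, has the guarantees of Theorem~\ref{thm:comp} for $T+1$ compositions, and satisfies
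\[
\E\,\phi(S_{i^*})\ \ge\ \frac{1-\gamma}{2}\,\phi(O)-\frac{2\Delta}{\eps_0}\,(2k\log n+\log T).
\]
\end{theorem}

The value $T=\Theta(\gamma^{-1}k\log(8k))$ used in~\cite{ZM} exceeds $k/\gamma$, so this gives their Theorem~7.1 for $k\ne2$. For $k=2$ that statement is false (Example~\ref{ex:rank}).

We use Brualdi's exchange theorem~\cite{Brualdi}: any two bases can be listed as $S=\{s_1,\dots,s_k\}$ and $O=\{o_1,\dots,o_k\}$ so that every $S-s_j+o_j$ is a base. In particular, $o_j\notin S-s_j$.

\begin{lemma}\label{lem:swap}
If $k\ne2$, then $\sum_{j=1}^k\bigl(\phi(S-s_j+o_j)-\phi(S)\bigr)\ge\phi(O)-2\phi(S)$.
\end{lemma}

\begin{proof}
The $j$th term is $\phi(o_j\mid S-s_j)-\phi(s_j\mid S-s_j)$. For $f$, submodularity and~\eqref{eq:sub} give
\[
\sum_jf(o_j\mid S-s_j)\ge f(O)-f(S),\qquad
\sum_jf(s_j\mid S-s_j)\le\sum_jf(s_j\mid\{s_1,\dots,s_{j-1}\})\le f(S).
\]
For $d$, we have $\sum_jd(s_j\mid S-s_j)=2d(S)$, so it remains to show that $\sum_j\sum_{l\ne j}d(o_j,s_l)\ge d(O)$. This is trivial for $k=1$. For $k\ge3$, sum $d(o_i,s_l)+d(o_j,s_l)\ge d(o_i,o_j)$ over all pairs $\{i,j\}$ and all $l\notin\{i,j\}$, and divide by $k-2$.
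\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matroid}]
Each round tests at most $k\lceil n/k\rceil\le2n$ swaps, and each of the $T+1$ selections is $\eps_0$-DP. For utility, fix $S=S_{i-1}$, and let $q(v)\ge0$ be the largest value of $\phi(B)-\phi(S)$ over bases $B\subseteq S+v$. Lemma~\ref{lem:sample}, with $C=O$ and $p=1/k$, and Lemma~\ref{lem:swap} give
\[
\E\max_{V_i}q\ \ge\ \tfrac12\avg_Oq\ \ge\ \tfrac1k\bigl(\tfrac12\phi(O)-\phi(S)\bigr).
\]
Let $G_i=\frac12\phi(O)-\E\,\phi(S_i)$. Since $|W_i|\le n^2$, Theorem~\ref{thm:em} yields $G_i\le(1-1/k)G_{i-1}+2\eta^{-1}\log n$. Therefore $G_T\le\frac\gamma2\phi(O)+2k\eta^{-1}\log n$. The final selection loses at most $\eta^{-1}\log T$ in expectation compared with $S_T$.
\end{proof}

\section{Conclusion and Limitations}

The guarantees of \texttt{DP-NOSG} follow from three short lemmas, on a closest point, a random sample, and a sum of conditional expectations. Some limitations remain. We have not reproved the ratio $1-2/e-\gamma-1/k$ of the oblivious variant in~\cite{ZM}, although under our assumptions Corollary~\ref{cor:linear} with $\gamma=1/10$ has a better ratio with $O(n)$ calls. Our matroid bound does not benefit from decomposability. Finally, we do not know whether $O(n\log\gamma^{-1})$ calls suffice for ratio $1/2-\gamma$.

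\appendix
\section{Necessity of the Hypotheses}

Our hypotheses differ from the wording of~\cite{ZM} in two places. The examples below show that the literal statements fail there. No proof above depends on them.

\begin{example}[Assumptions on $\phi_D$ alone]\label{ex:sens}
Let $n=3$, $k=2$, $\lambda=1$ and $\gamma\le1/e$. Let the records be bits, and put $L=|D|/12$. One pair of items is at distance $L$ and the other two pairs are at distance $2L$, and the parity of the bits decides which pair is the close one. The function $f_D(S)=4L|S|-d_D(S)$ is nonnegative, monotone and submodular. The objective $\phi_D(S)=\sum_{x\in D}|S|/3$ is $1$-decomposable and has sensitivity $1$.

In round two, Algorithm~\ref{alg:greedy} sees both remaining items, with scores $4\rho L+(1-\rho)d_D(u,u_1)$. For fixed $\eta$ and $L\to\infty$, it outputs the close pair with probability tending to $0$, and each other pair with probability tending to $1/2$. Flipping one bit changes the close pair, so $(\eps,\delta)$-DP fails for every fixed $\eps$ and $\delta<1/2$.
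\end{example}

\begin{example}[Rank two]\label{ex:rank}
Take the points $0,2,5,7$ on the real line, with $f=0$ and $\lambda=1$. A base consists of one point of $\{0,5\}$ and one point of $\{2,7\}$. The optimum is $7$. The base $S_0=\{2,5\}$ has value $3$, and both of its feasible swaps have value $2$. The objective does not depend on the data, so every $\Delta>0$ is a valid sensitivity bound. For fixed $T$ and $\eps_0$, let $\Delta\to0$. Algorithm~\ref{alg:ls} then returns $S_0$ with probability tending to $1$, while the permitted additive error tends to $0$. So the ratio $1/2-\gamma$ fails for $\gamma<1/14$.

The argument in Appendix~E of~\cite{ZM} exchanges the same item for each of the two optimal items, and these swaps need not both be feasible. Rank two can instead be handled by one exponential mechanism over all bases, at the cost of $O(n^2)$ oracle calls.
\end{example}

\end{document}
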